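# On Constraint Qualifications in Semi-Infinite Optimization with Quasianalytic Index Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion proved that a set given by finitely many constraints under the Mangasarian–Fromovitz constraint qualification (MFCQ) can be redescribed under the linear independence constraint qualification (LICQ) on an open and dense part of its boundary. He left the semi-infinite case open. We show that, for $C^k$ data and a compact subanalytic index set, his conclusion holds under the extended MFCQ if the constraint is analytic, or quasianalytic, in the index variable alone. If this index set is infinite, the conclusion fails in every Denjoy–Carleman class that is not quasianalytic. The proof rests on a reduction to countably many constraints which needs no nondegeneracy. If, in addition, the derivatives with respect to the index are of class $C^2$, then for almost every linear perturbation of a $C^2$ objective, each local minimizer is a nondegenerate minimizer of a finite relaxation.

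**Key Words.** Semi-infinite optimization, constraint qualifications, local reduction, quasianalytic functions, parametric optimization.

## 1. Introduction

A constraint qualification may fail for one description of a feasible set and hold for another. Henrion (Ref. 1) compared MFCQ and LICQ from this point of view. For finitely many $C^1$ constraints satisfying MFCQ, he showed that the boundary points admitting a local LICQ description form an open and dense set. He also obtained an epigraph form for semi-infinite systems under the extended MFCQ of Ref. 2. He noted that his density proof, an induction on the number of active constraints, does not carry over to them.

Two established methods replace a semi-infinite system by a finite one. The reduction ansatz (Refs. 3, 4) requires the active indices to be nondegenerate minimizers of the lower-level problem. For a given system, this can fail at every boundary point. Stratification theory (Ref. 5) needs no nondegeneracy, but it requires the data to be subanalytic, or similarly tame, in all variables jointly. Thus, it does not even cover the finite theorem of Ref. 1.

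We show that no such assumption is needed in the decision variable. For compact subanalytic index sets, Henrion's theorem holds as soon as the constraint is quasianalytic in the index at each fixed point (Theorem 2.2). Among Denjoy–Carleman classes, this condition is exact. With smoothness alone, the theorem holds precisely for the countable compact index sets (Corollary 2.1).

Under a further smoothness assumption on the index derivatives, which is automatic for $C^\infty$ data, countably many smooth index functions account for the active indices at every feasible point (Theorem 2.1). This lets us treat minimizers, which may well lie in the exceptional set of Henrion's theorem. For $k\ge2$ and generic linear perturbations of the objective, they solve nondegenerate finite problems (Theorem 2.3). Earlier genericity theorems for nondegeneracy perturb the constraints as well (Ref. 6) or assume semialgebraic data (Refs. 7, 8). Finally, Theorem 2.4 and Corollary 2.2 treat analytically defined index sets that move with the decision variable.

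The maximal-rank argument in Lemma 2.1 is borrowed from the study of critical sets (Ref. 9) and from model theory (Refs. 10, 11). Our contribution is its use with a parameter in which the data are only finitely differentiable. Selections from countably many smooth functions were used for Sard's theorem in Ref. 12. Example 2.1 is in the spirit of Yomdin's study of maxima of smooth families (Ref. 13).

## 2. Results

Let $1\le k\le\infty$, let $K\subseteq\mathbb R^m$ be nonempty and compact, and let $h\in C^k(\mathbb R^n,\mathbb R^p)$ and $g\in C^k(\mathbb R^m\times\mathbb R^n,\mathbb R)$. Put

$$B:=\{z\in\mathbb R^n\mid h(z)=0,\ g(x,z)\ge0,\ \forall x\in K\},\tag{1}$$

$$E(z):=\{x\in K\mid g(x,z)=0\},\qquad B^0:=\{z\in B\mid E(z)\neq\emptyset\}.$$

Throughout, countable sets may be finite.

**Definition 2.1.** See Ref. 2. The extended MFCQ (EMFCQ) holds at $z\in B$ if $Dh(z)$ has rank $p$ and some $\xi\in\ker Dh(z)$ satisfies $D_zg(x,z)\xi>0$ for all $x\in E(z)$.

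For finite $K$, this is MFCQ. A finite system satisfies LICQ if the gradients of its equalities and active inequalities are linearly independent. Following Ref. 1, let $A_k$ be the set of points of $B^0$ near which $B$ is described by $h=0$ and finitely many $C^k$ inequalities satisfying LICQ.

**Definition 2.2.** Let $1=W_0\le W_1\le\cdots$ be a logarithmically convex sequence with $\sup_{q\ge1}(W_{q+1}/W_q)^{1/q}<\infty$. A $C^\infty$ function $a$ on an open subset of $\mathbb R^d$ belongs to the associated Denjoy–Carleman class $\mathcal C$ if, on each compact subset, there is an $L$ with

$$|\partial^\alpha a|\le L^{|\alpha|+1}\,|\alpha|!\,W_{|\alpha|},\qquad\text{for all }\alpha.\tag{2}$$

The class is quasianalytic if a member with connected domain vanishes identically whenever its Taylor series vanishes at one point.

The choice $W_q=1$ gives the real analytic functions. We use the following facts (Ref. 14, Section 4). Every such class contains the analytic functions and is closed under sums, products, partial derivatives, and composition. The implicit function theorem holds within it. It is quasianalytic if and only if

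$$\sum_{q\ge1}W_{q-1}/(qW_q)=\infty.\tag{3}$$

Our hypotheses on (1) are as follows.

**(H1)** There are a quasianalytic class $\mathcal C$ and countably many $C^\infty$ maps $\pi_i:D_i\to K$, with $D_i\subseteq\mathbb R^{d_i}$ open and $d_i\ge0$, whose images cover $K$, such that $g(\pi_i(\cdot),z)\in\mathcal C$ for all $i$ and $z$.

**(H2)** All partial derivatives of $g(\pi_i(u),z)$ with respect to $u$ are of class $C^k$ on $D_i\times\mathbb R^n$.

A compact subanalytic set, for instance one given by finitely many analytic inequalities, is an analytic image of a compact analytic manifold (Ref. 5, Theorem 0.1). For such $K$, (H1) holds if each $g(\cdot,z)$ is analytic near $K$, or lies in a fixed quasianalytic class. No uniformity in $z$ is required. Condition (H2) is automatic if $k=\infty$. If $K$ is countable, both conditions hold for every $g$, with $d_i=0$.

The first lemma replaces the induction on the number of active constraints.

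**Lemma 2.1.** Let $\mathcal C$ be quasianalytic and $D\subseteq\mathbb R^d$ open. Let $\mathcal R$ be a ring of functions of class $\mathcal C$ on $D$ which contains the rational constants and the coordinates and is closed under partial differentiation. Call a point *regular* if it is a common zero of $d$ members of $\mathcal R$ whose gradients are independent there. Then every $\bar u\in D$ lies on a connected smooth submanifold $N\subseteq D$ such that:

(a) every $a\in\mathcal R$ with $a(\bar u)=0$ vanishes on $N$;

(b) every $a\in\mathcal R$ whose restriction to $N$ is critical at $\bar u$ is constant on $N$;

(c) the regular points lying in $N$ are dense in $N$.

**Proof.** Put $I:=\{a\in\mathcal R\mid a(\bar u)=0\}$. Choose $a_1,\dots,a_r\in I$ with independent gradients at $\bar u$ and with $r$ maximal. After renumbering the coordinates,

$$\Delta:=\det(\partial a_i/\partial u_l)_{i,l\le r}$$

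is nonzero at $\bar u$; put $\Delta:=1$ if $r=0$. Near $\bar u$, the common zeros of $a_1,\dots,a_r$ form a graph $N=\gamma(T)$ on which $\Delta\ne0$. Here $T$ is an open ball in the variables $t=(u_{r+1},\dots,u_d)$, the map $\gamma$ is of class $\mathcal C$, and $\gamma(\bar t)=\bar u$.

For $a\in\mathcal R$ and $l>r$, let $X_la\in\mathcal R$ be the Jacobian determinant of $(a_1,\dots,a_r,a)$ with respect to $(u_1,\dots,u_r,u_l)$. Since $a_i\circ\gamma=0$, a column operation gives

$$(X_la)\circ\gamma=(\Delta\circ\gamma)\,\partial(a\circ\gamma)/\partial t_l.\tag{4}$$

By maximality of $r$, we have $X_lI\subseteq I$. Suppose that $a\circ\gamma$ vanishes at $\bar t$ to order at least $q$ for all $a\in I$, which is true for $q=1$. By (4), its first derivatives do so as well. Hence, it vanishes to order at least $q+1$. By induction and quasianalyticity, $a\circ\gamma=0$. This proves (a).

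In (b), all $X_la$ belong to $I$ by (4). They vanish on $N$ by (a), so $a\circ\gamma$ is constant.

Finally, if $t\in T$ has rational coordinates, then $\gamma(t)$ is regular, as the functions $a_1,\dots,a_r$ and $u_l-t_l$, $l>r$, show. This proves (c). □

**Lemma 2.2.** Let $D\subseteq\mathbb R^d$ be open, and let $Z$ be any subset of a Euclidean space. Consider finitely many functions on $D\times Z$ which, together with all their $u$-derivatives, are continuous. Let $\mathcal R$ be the ring generated by these functions and derivatives, the coordinates of $u$, and $\mathbb Q$. Then there are countably many continuous maps $u_j:Z_j\to D$, with $Z_j$ relatively open in $Z$, such that:

(a) for each $j$, some $a\in\mathcal R^d$ satisfies $a=0$ and $\det D_ua\ne0$ on the graph of $u_j$;

(b) for each $z\in Z$, every regular point of the ring $\{a(\cdot,z)\mid a\in\mathcal R\}$ equals $u_j(z)$ for some $j$.

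If $Z$ is open and all generators are $C^k$, then each $u_j$ is $C^k$.

**Proof.** For $a\in\mathcal R^d$, the set

$$\{(u,z)\mid a(u,z)=0,\ \det D_ua(u,z)\ne0\}$$

is locally the graph of such a map, by the implicit function theorem with a continuous or $C^k$ parameter. By the Lindelöf property, countably many of these graphs cover it. Since $\mathcal R^d$ is countable, the assertion follows. □

We call the maps $u_j$ *branches*. The two lemmas give a reduction that is valid at every point and uses no constraint qualification.

**Theorem 2.1.** Assume (H1) and (H2). Then there are countably many open sets $U_j\subseteq\mathbb R^n$ and $C^k$ maps $x_j:U_j\to K$ with the following properties. Put

$$g_j(z):=g(x_j(z),z),\qquad J(z):=\{j\mid z\in U_j,\ g_j(z)=0\}.$$

Then

$$B=\{z\mid h(z)=0,\ g_j(z)\ge0\text{ whenever }z\in U_j\},\tag{5}$$

and, for every $z\in B$,

$$E(z)=\operatorname{cl}\{x_j(z)\mid j\in J(z)\},\qquad Dg_j(z)=D_zg(x_j(z),z),\quad j\in J(z).\tag{6}$$

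**Proof.** For each $i$, apply Lemma 2.2 to $G_i(u,z):=g(\pi_i(u),z)$, and compose the branches with $\pi_i$. Enumerate all resulting maps as $x_j$.

Fix $z\in\mathbb R^n$, and let $\bar x=\pi_i(\bar u)$ minimize $g(\cdot,z)$ on $K$. Then $\bar u$ is a critical point of $G_i(\cdot,z)$. By Lemma 2.1(b), the set $\pi_i(N)$ consists of minimizers. By Lemmas 2.1(c) and 2.2(b), $\bar x$ is a limit of minimizers of the form $x_j(z)$. This gives (5) and the first part of (6).

If $z\in B$ and $j\in J(z)$, the function $z'\mapsto g(x_j(z'),z)$ has a minimum at $z'=z$. Its derivative vanishes there, which gives the second part. □

To extend Henrion's theorem without (H2), we need a regularity lemma. For an integer $q\ge1$, let $C^{q-}$ denote the maps that are locally of Hölder class $C^{q-1,\beta}$ for every $\beta<1$. Then $C^q\subseteq C^{q-}\subseteq C^{q-1}$, and $C^{q-}$ is closed under sums, products, and composition.

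**Lemma 2.3.** Let $G(u,w)$ be of class $C^{q-}$ on an open set $D\times V$. Suppose that $G$ is $C^\infty$ in $u$ and that each $\partial_u^\alpha G$ is bounded. Then each $\partial_u^\alpha G$ is of class $C^{q-}$.

**Proof.** After multiplication by a cutoff function, $G$ has compact support. Take a Schwartz function $\rho(u)$ whose Fourier transform equals 1 near the origin. Let $G^\nu$ be the convolution of $G$ in $u$ with $\rho$ rescaled to width $2^{-\nu}$, and put $H_\nu:=\partial_u^\alpha(G^{\nu+1}-G^\nu)$.

Let $q-1<s<s'<q$. Putting the derivatives on the kernel gives $\|H_\nu\|_{C^{s'}}=O(2^{\nu|\alpha|})$. All moments of $\rho$ of positive order vanish. Hence, by Taylor's formula in $u$, both $\|\partial_u^\alpha(G^\nu-G)\|_\infty$ and $\|H_\nu\|_\infty$ are $O(2^{-\nu b})$ for every $b$. The interpolation inequality

$$\|H_\nu\|_{C^s}\le\text{const}\cdot\|H_\nu\|_\infty^{1-s/s'}\,\|H_\nu\|_{C^{s'}}^{s/s'}$$

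shows that $\partial_u^\alpha G=\partial_u^\alpha G^0+\sum_{\nu\ge0}H_\nu$ converges in $C^s$. □

Before turning to the main theorem, we show that smoothness alone does not suffice.

**Example 2.1.** Let $K$ be any uncountable compact set, and let $\mathcal C$ be any Denjoy–Carleman class that is not quasianalytic. We construct $b_1,b_2\in\mathcal C$ such that the linear system

$$g(x,z):=z_2-b_1(x)z_1+b_2(x)\ge0,\qquad\forall x\in K,\tag{7}$$

has $B^0\neq\emptyset$ and $A_1=\emptyset$. Note that (7) satisfies EMFCQ with $\xi=(0,1)$.

Put

$$\|\theta\|:=\sup_{\alpha,x}|\partial^\alpha\theta(x)|/(|\alpha|!\,W_{|\alpha|}).$$

For disjoint compact sets $F^0,F^1\subseteq\mathbb R^m$, there is a function $\theta:\mathbb R^m\to[0,1]$ with $\|\theta\|<\infty$ and $\theta=e$ on $F^e$, $e=0,1$. We recall the classical construction (Ref. 15, Sections 1.3 and 1.4).

Take a nonnegative mollifier $\rho$ supported in the unit ball, put $\kappa:=\max_l\|\partial_l\rho\|_{L^1}$, and let $0<2\eta<\operatorname{dist}(F^0,F^1)$. Since (3) fails, there are $\delta_q>0$ with $\sum\delta_q<\eta$ and $\delta_q=\kappa W_{q-1}/(qW_q)$ for all large $q$. Convolve the indicator function of the $\eta$-neighborhood of $F^1$ successively with $\rho$ rescaled to the radii $\delta_1,\delta_2,\dots$. Placing one derivative on each of the first $q$ kernels bounds the derivatives of order $q$ by

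$$\prod_{l\le q}(\kappa/\delta_l)\le\text{const}\cdot q!\,W_q.$$

The limit is the required function.

Now, $K$ contains a nonempty perfect set. Hence, there are open balls $O_s$ meeting $K$, indexed by finite binary words $s$, such that the closures of $O_{s0}$ and $O_{s1}$ are disjoint subsets of $O_s$. For $\nu\ge1$, choose $\theta_\nu$ as above so that, for each word $s$ of length $\nu$, it equals the last digit of $s$ on $\operatorname{cl}O_s$. By compactness, every binary sequence equals $(\theta_\nu(x))_{\nu\ge1}$ for some $x\in K$.

Enumerate the rationals as $r_1,r_2,\dots$, and put

$$\varepsilon_\nu:=\frac{2^{-\nu}}{(1+|r_\nu|)\|\theta_\nu\|},\qquad b_1:=\sum_\nu\varepsilon_\nu\theta_\nu,\qquad b_2:=\sum_\nu\varepsilon_\nu r_\nu\theta_\nu.$$

Then $\|b_1\|,\|b_2\|\le1$, so $b_1,b_2\in\mathcal C$. The set $B$ is the epigraph, and $B^0$ is the graph, of

$$\max_{x\in K}\sum_\nu\varepsilon_\nu\theta_\nu(x)(z_1-r_\nu)=\sum_\nu\varepsilon_\nu\max\{0,z_1-r_\nu\}.$$

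This convex function has a kink at every rational number. Suppose that $B$ were described near a point of $B^0$ by finitely many $C^1$ inequalities satisfying MFCQ. By the proof of Theorem 2.1 in Ref. 1, some nonempty relatively open part of $B^0$ would be a $C^1$ curve. This is impossible. In particular, $A_1=\emptyset$.

**Theorem 2.2.** Assume (H1), and let EMFCQ hold at all points of $B$. Then $A_k$ is open and dense in $B^0$. More precisely, near each point of an open and dense subset of $B^0$, the set $B$ is described by $h=0$ and one $C^k$ inequality, with LICQ.

**Proof.** Openness follows from the definitions. To prove density, fix $z^0\in B^0$.

*Step 1. Epigraph form.* We use a variant of Lemma 2.1 of Ref. 1. Choose $C^k$ coordinates $(t,w,h)$ centered at $z^0$, with $t\in\mathbb R$ and $w\in\mathbb R^{n-p-1}$, such that $\partial/\partial t=\xi$ at $z^0$. Write $\hat g(x,t,w)$ for $g$ on $\{h=0\}$.

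By EMFCQ and compactness, there are $\kappa>0$, a neighborhood $O$ of $E(z^0)$ in $K$, and an arbitrarily small cylinder $\Omega=(-\delta,\delta)\times V$, with $V$ a ball about 0, such that

$$\partial_t\hat g\ge\kappa\ \text{ on }O\times\Omega,\qquad\hat g>0\ \text{ on }(K\setminus O)\times\Omega.$$

We take the closure of $\Omega$ inside the coordinate domain.

If $\min_K\hat g\ge0$ at $(t,w)$, then $\min_K\hat g>0$ at $(t',w)$ for $t<t'<\delta$. Thus, this minimum is negative at $(-\delta/2,0)$ and positive at $(\delta/2,0)$. After shrinking $V$, it has exactly one zero $t=\phi(w)$ for each $w\in V$. In $\Omega$, the set $B$ is given by $t\ge\phi(w)$, and $B^0$ is the graph of $\phi$.

The function $\phi$ is Lipschitz. Indeed, let $\phi(w')\ge\phi(w)$, and let $x$ be active at $(\phi(w'),w')$. Then $x\in O$ and $\hat g(x,\phi(w),w)\ge0$, so

$$0\ge\kappa\,(\phi(w')-\phi(w))-\sup|D_w\hat g|\cdot|w'-w|.$$

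It now suffices to find a ball $V'\subseteq V$ on which $\phi$ is $C^k$, since $t-\phi(w)\ge0$ is then the required inequality. If $p=n-1$, nothing remains to be proved.

*Step 2. A continuous active index.* Replace each $D_i$ by countably many balls with compact closure in it, and put

$$G_i(u,w):=\hat g(\pi_i(u),\phi(w),w)\ge0.$$

For $L\in\mathbb N$, let $V_{i,L}$ be the set of those $w\in V$ for which $G_i(\cdot,w)$ satisfies (2) on $D_i$. For fixed $i$, these sets cover $V$ by (H1).

If $w_\nu\in V_{i,L}$ and $w_\nu\to w\in V$, then $G_i(\cdot,w_\nu)\to G_i(\cdot,w)$ pointwise. By the Arzelà–Ascoli theorem, all derivatives converge locally uniformly. Hence, $V_{i,L}$ is closed in $V$, and all $u$-derivatives of $G_i$ are continuous on $D_i\times V_{i,L}$.

Apply Lemma 2.2 to $G_i$ with $Z=V_{i,L}$. For each resulting branch, consider the set

$$\{w\in Z_j\mid G_i(u_j(w),w)=0\}.$$

As $i,L,j$ vary, we obtain countably many locally closed, hence $\sigma$-compact, sets. They cover $V$. Indeed, for each $w$, some $G_i(\cdot,w)$ has a zero. This zero is a minimum, so Lemma 2.1 provides a zero which is a regular point.

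By Baire's theorem, one of these sets contains a ball $V'$. Drop the indices. On $V'$, we have a continuous map $u(w)$ such that $x(w):=\pi(u(w))$ is active at $(\phi(w),w)$ and

$$a(u(w),w)=0,\qquad\det D_ua(u(w),w)\ne0.\tag{8}$$

The components of $a$ are polynomials in $u$ and in finitely many $\partial_u^\alpha G$. Each $\partial_u^\alpha G$ is bounded on $D\times V'$.

*Step 3. First derivatives.* Define the continuous map

$$P(w):=-(D_w\hat g/\partial_t\hat g)(x(w),\phi(w),w).\tag{9}$$

For $w,w'\in V'$, we have

$$\hat g(x(w),\phi(w'),w')\ge0=\hat g(x(w),\phi(w),w).$$

Expand this inequality to first order, and do the same with $w$ and $w'$ interchanged. Since $\phi$ is Lipschitz and $D\hat g$ is uniformly continuous on $K\times\Omega$, we get

$$P(w)(w'-w)-o(|w'-w|)\le\phi(w')-\phi(w)\le P(w')(w'-w)+o(|w'-w|).$$

Hence, $D\phi=P$ and $\phi\in C^1(V')$.

*Step 4. Higher derivatives.* Suppose that $\phi\in C^{q-}(V')$ for an integer $q$ with $1\le q\le k$; this is true for $q=1$. Then $G\in C^{q-}$, and Lemma 2.3 gives $a\in C^{q-}$. It follows from (8) that $u(\cdot)\in C^{q-}$. For $q=1$, this is a consequence of the local estimate

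$$|u(w')-u(w)|\le\text{const}\cdot|a(u(w),w')-a(u(w),w)|.$$

For $q\ge2$, the implicit function theorem gives $u(\cdot)\in C^{q-1}$, and then $Du=-(D_ua)^{-1}D_wa$ is of class $C^{(q-1)-}$.

If $q<k$, then $D\hat g\in C^{q-}$, and (9) yields $\phi\in C^{(q+1)-}$. For $k=\infty$, induction completes the proof. For finite $k$, we arrive at $\phi,u\in C^{k-}\subseteq C^{k-1}$. By (9), $D\phi\in C^{k-1}$, so $\phi\in C^k(V')$. □

For finite $K$ and $k=1$, this is the theorem of Ref. 1. Together with Example 2.1, it gives two exact criteria.

**Corollary 2.1.** Fix $k$ and $K$. Consider all $C^k$ systems (1), with arbitrary $n$ and $p$, that satisfy EMFCQ on $B$.

(i) $A_k$ is dense in $B^0$ for all these systems if and only if $K$ is countable.

(ii) Let $K$ be infinite and subanalytic, and let $\mathcal C$ be a Denjoy–Carleman class. Then $A_k$ is dense in $B^0$ for all those systems in which every $g(\cdot,z)$ belongs to $\mathcal C$ if and only if $\mathcal C$ is quasianalytic.

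**Proof.** In both cases, the stated condition implies (H1), so Theorem 2.2 applies. The converses follow from Example 2.1. For (i), use $W_q=q!$. For (ii), note that an infinite compact subanalytic set is uncountable, since it has finitely many connected components. □

Next, we turn to minimizers. For $f\in C^k(\mathbb R^n,\mathbb R)$ and $c\in\mathbb R^n$, consider

$$P(c):\qquad\min\ f(z)-c^Tz,\quad z\in B.$$

For a finite set $J$ of indices from Theorem 2.1, let $P_J(c)$ be the problem with the same objective and with the constraints $h=0$ and $g_j\ge0$, $j\in J$. On the common domain of these $g_j$, it is a relaxation of $P(c)$.

We call a local minimizer of $P_J(c)$ *nondegenerate* if all $g_j$, $j\in J$, are active with positive multipliers, LICQ holds, and the Hessian of the Lagrangian is positive definite on the tangent space of the active constraints. In particular, $|J|\le n-p$.

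**Theorem 2.3.** Assume (H1), (H2), and $k\ge2$, and let EMFCQ hold on $B$.

(i) For Lebesgue almost every $c$, each local minimizer of $P(c)$ is a nondegenerate local minimizer of some $P_J(c)$.

(ii) Let $B$ be nonempty and compact. Near each point of an open and dense set of vectors $c$, the problem $P(c)$ has a unique global minimizer. It is a $C^{k-1}$ function of $c$, and it is a nondegenerate local minimizer of $P_J(c)$ for one fixed $J$.

**Proof.** For $z\in B$, let $C(z)$ be the sum of the range of $Dh(z)^T$ and the convex cone generated by $\nabla g_j(z)$, $j\in J(z)$. Every local minimizer $z$ of $P(c)$ satisfies

$$\nabla f(z)-c\in\operatorname{cl}C(z).\tag{10}$$

To see this, let $Dh(z)d=0$ and $Dg_j(z)d\ge0$ for $j\in J(z)$. By (6) and EMFCQ, $d+\varepsilon\xi$ is the initial velocity of a curve in $B$ for every $\varepsilon>0$. Hence, $(\nabla f(z)-c)^Td\ge0$, and the bipolar theorem gives (10).

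For finite $J$, possibly empty, let $N_J$ be the manifold of points at which $h$ and the $g_j$, $j\in J$, vanish with independent gradients. On the $n$-dimensional manifold $N_J\times\mathbb R^p\times\mathbb R^J$, define the $C^{k-1}$ maps

$$\nu_J(z,\mu,\lambda):=Dh(z)^T\mu+\sum_{j\in J}\lambda_j\nabla g_j(z),\qquad\Lambda_J:=\nabla f-\nu_J.$$

The derivative of $\Lambda_J$ is invertible exactly when the Hessian of $f-\mu^Th-\sum\lambda_jg_j$ is nondegenerate on $T_zN_J$. For each of the countably many $J$, we single out three sets of vectors $c$.

(a) *The critical values of $\Lambda_J$.* This set is null by Sard's theorem. Being $\sigma$-compact, it is also meager.

(b) *The set $\Lambda_J(Y_J)$.* Here $Y_J$ consists of the triples with

$$z\in B\cap N_J,\qquad C(z)\subseteq(T_zN_J)^\perp,\qquad\nu_J(z,\mu,\lambda)\in\operatorname{cl}C(z)\setminus C(z).$$

The set $Y_J$ is Borel. Indeed, the inclusion is a countable conjunction of Borel conditions, the graph of $C$ is $\sigma$-compact, and membership in $\operatorname{cl}C(z)$ can be tested with rational multipliers. For fixed $z$, the section of $Y_J$ lies in the boundary of a convex set, so it is null and nowhere dense. By the theorems of Fubini and Kuratowski–Ulam, $Y_J$ is null and meager. The same holds for $\Lambda_J(Y_J)$, by (a) and because $\Lambda_J$ is a local diffeomorphism off its critical set.

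(c) *The values $\Lambda_J(z,\mu,\lambda)$ for which $z\in B\cap N_J$ is not a Lebesgue density point of $B\cap N_J$ in $N_J$.* This is the $C^1$ image of a null set, hence null.

Let $c$ avoid all sets (a) and (b), and let $z$ be a local minimizer of $P(c)$. Choose $J\subseteq J(z)$ maximal with $z\in N_J$. Then $\operatorname{cl}C(z)\subseteq(T_zN_J)^\perp$. By (10) and (b), we obtain $\nabla f(z)-c\in C(z)$. Apply Carathéodory's theorem modulo the range of $Dh(z)^T$. It gives a possibly different $J$ with

$$z\in N_J,\qquad c=\Lambda_J(z,\mu,\lambda),\qquad\lambda_j>0,\quad j\in J.\tag{11}$$

By (a), the Hessian of the Lagrangian is nondegenerate on $T_zN_J$. On this space, it is the Hessian of the objective restricted to $N_J$ at its critical point $z$.

To prove (i), let $c$ avoid the sets (c) as well. If this Hessian had a negative direction, the objective would be smaller than at $z$ on a truncated open cone with vertex $z$, in a chart of $N_J$. Since $z$ is a density point, this cone meets $B$ arbitrarily near $z$. This contradicts local minimality. Hence, the Hessian is positive definite.

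To prove (ii), cover the noncritical points with positive $\lambda$ of all maps $\Lambda_J$ by countably many open sets on which these maps are diffeomorphisms. Let $z_\iota(c)$ be the first components of the inverses. The set

$$F_\iota:=\{c\mid z_\iota(c)\text{ is a global minimizer of }P(c)\}$$

is closed in the open domain of $z_\iota$. By (11), these sets cover the complement of a meager set. By Baire's theorem, the union of their interiors is dense.

On $\operatorname{int}F_\iota$, the concave optimal value function has the continuous selection of supergradients $-z_\iota(c)$. It is therefore differentiable there. Since the negative of every global minimizer is a supergradient, the minimizer is unique. Moreover, $z_\iota(\operatorname{int}F_\iota)$ is open in $N_J$ and contained in $B$. Thus, $z_\iota(c)$ is a local minimizer on $N_J$, and its nondegenerate Hessian is positive definite. □

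Finally, let the index set move. Let $D\subseteq\mathbb R^m$ be open and $Q\subseteq D$ a compact box. From now on, $g,v_1,\dots,v_s$ are functions on $D\times\mathbb R^n$ which are real analytic in $x$ for each $z$. We assume that they are of class $C^k$ in $(x,z)$, together with all their $x$-derivatives. Put

$$K(z):=\{x\in Q\mid v_l(x,z)\ge0,\ l=1,\dots,s\},\qquad\Phi(z):=\min_{x\in K(z)}g(x,z).$$

The next result needs neither a constraint qualification nor a second-order condition.

**Theorem 2.4.** Let $S\subseteq\mathbb R^n$ be closed, with $K(z)\ne\emptyset$ for $z\in S$. Each point of a relatively open and dense subset of $S$ has a neighborhood $U$ and a map $x\in C^k(U,D)$ such that $x(z)$ is a global minimizer of $g(\cdot,z)$ on $K(z)$ for all $z\in S\cap U$. In particular, if $K(z)\neq\emptyset$ for all $z$, then $\Phi$ is $C^k$ on an open and dense set.

**Proof.** Apply Lemma 2.2 to $g$, the $v_l$, and the affine functions defining $Q$. Call the branches $x_j$.

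Let $\bar x$ be a minimizer for $z\in S$, and take $N$ from Lemma 2.1. All constraints active at $\bar x$ vanish on $N$, so $N\subseteq K(z)$ near $\bar x$. By Lemma 2.1(b), $g(\cdot,z)$ is constant on $N$. By Lemma 2.1(c), some $x_j(z)$ is a minimizer.

Since $\Phi$ may be discontinuous, we also use the continuous functions

$$\Phi_q(z):=\min_{x\in Q}\big[g(x,z)+q\,r(x,z)^{1/q}\big],\qquad r:=\min\Big\{1,\sum_l\max\{0,-v_l\}\Big\}.$$

They are nondecreasing in $q\in\mathbb N$, and $\Phi_q\le\Phi$ on $S$.

For fixed $z\in S$, the functions $r(\cdot,z)$ and $\max\{0,\Phi(z)-g(\cdot,z)\}$ are continuous and subanalytic on $Q$. The second vanishes wherever the first does. By the Łojasiewicz inequality (Ref. 5, Theorem 6.4), the second is bounded by a constant times a positive power of the first. Hence, $\Phi_q(z)=\Phi(z)$ for large $q$.

Thus, the closed sets

$$S_q:=\{z\in S\mid\Phi_{q'}(z)=\Phi_q(z),\ \forall q'\ge q\}$$

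cover $S$, and $\Phi=\Phi_q$ on $S_q$. The locally closed sets

$$\{z\in S_q\cap Z_j\mid x_j(z)\in K(z),\ g(x_j(z),z)=\Phi_q(z)\}$$

therefore cover $S$ as well. By Baire's theorem, the union of their interiors relative to $S$ is dense in $S$. □

We apply this to the generalized semi-infinite constraint set

$$B^*:=\{z\mid g(x,z)\ge0,\ \forall x\in K(z)\},$$

which need not be closed. Put

$$\gamma_0:=g,\qquad\gamma_l:=-v_l,\qquad\sigma:=\max_{0\le l\le s}\gamma_l,\qquad\psi(z):=\min_{x\in Q}\sigma(x,z).$$

The symmetric MFCQ of Ref. 16 holds at a zero $z$ of $\psi$ if there is a vector $\xi$ with $\sum_l\mu_lD_z\gamma_l(x,z)\xi>0$ whenever $x\in Q$, $\sigma(x,z)=0$, and

$$\mu\ge0,\qquad\sum_l\mu_l=1,\qquad\mu_l\gamma_l(x,z)=0\ \ \forall l,\qquad\sum_l\mu_lD_x\gamma_l(x,z)=0.\tag{12}$$

**Corollary 2.2.** Let $K(z)\subseteq\operatorname{int}Q$ for all $z$, and let the symmetric MFCQ hold at all zeros of $\psi$. Near each point of an open and dense subset of its boundary, $B^*$ has the form $\{\gamma\ge0\}$ or $\{\gamma>0\}$, with $\gamma\in C^k$ and $D\gamma\ne0$.

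**Proof.** We have $\{\psi>0\}\subseteq B^*\subseteq\{\psi\ge0\}$. Let $z\in S:=\{\psi=0\}$. The minimizers of $\sigma(\cdot,z)$ lie in $K(z)$, hence in $\operatorname{int}Q$.

The function $\psi$ is locally Lipschitz. Suppose that it is differentiable at a point $z'$ near $z$, and that $x'$ minimizes $\sigma(\cdot,z')$. Then $\sigma-\psi$ has a local minimum at $(x',z')$. Thus, $(0,D\psi(z'))$ is a convex combination of the derivatives of those $\gamma_l$ which attain the maximum there. By compactness and (12), $D\psi(z')\xi$ has a positive lower bound for such $z'$ near $z$. Therefore, $\psi$ increases strictly along $\xi$ near $z$. It follows that $S$ is the boundary of $B^*$ and is locally a continuous graph in the direction $\xi$.

Apply Theorem 2.4 to the minimization of $\tau$ subject to $\tau\ge\gamma_l(x,z)$, $0\le l\le s$, on $Q\times[-1,1]$. Inside any nonempty open part of $S$, we obtain a smaller one and a $C^k$ map $x(z)$ with $\sigma(x(z),z)=0$ on it. Choose $\bar z$ in this part so that the number of vanishing $\gamma_l(x(\bar z),\bar z)$ is minimal. The same functions then vanish at all nearby points of $S$.

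Since $x(\bar z)$ is an interior minimizer of $\sigma(\cdot,\bar z)$, some $\mu$ satisfies (12) there. The function

$$\gamma(z):=\sum_l\mu_l\gamma_l(x(z),z)$$

vanishes on $S$ near $\bar z$, and $D\gamma(\bar z)\xi>0$ for the vector $\xi$ belonging to $\bar z$. Hence, $\gamma$ and $\psi$ have the same sign near $\bar z$.

By Theorem 2.4, $\Phi$ is continuous on a still smaller open part of $S$. Either $\Phi\ge0$ throughout this part, or $\Phi<0$ on a nonempty open subset of it. These cases give the two stated forms. □

## 3. Concluding Remarks

Under (H1), the gap between EMFCQ and LICQ is confined to a nowhere dense part of the boundary. Under the assumptions of Theorem 2.3, LICQ is also recovered at the minimizers of generic objectives. There, the finite problem has to be a relaxation and cannot in general be a description of $B$. For example, the apex of the cone

$$z_3\ge z_1\cos x+z_2\sin x,\qquad\forall x\in[0,2\pi],$$

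minimizes an open set of linear functions, and its tangent cone is not polyhedral.

Theorem 2.2 makes no assertion about the measure of $B^0\setminus A_k$. Even a piecewise smooth function can fail to be locally $C^1$ on a set of positive measure (Ref. 17). The proof also gives no bound on the size of the neighborhoods in which one inequality suffices.

Some assumption on the index set is needed even for polynomial $g$. Take $K=[0,1]$ in Example 2.1. The same set $B$ is then described by the polynomial $z_2-x_2z_1+x_3$, indexed by the $C^\infty$ arc $\{(t,b_1(t),b_2(t))\mid0\le t\le1\}$. We have not characterized the compact index sets for which the conclusion of Theorem 2.2 holds for every analytic $g$.

## References

1. HENRION, R., *On Constraint Qualifications*, Journal of Optimization Theory and Applications, Vol. 72, No. 1, 1992.
2. JONGEN, H. T., TWILT, F., and WEBER, G. W., *Semi-Infinite Optimization: Structure and Stability of the Feasible Set*, Journal of Optimization Theory and Applications, Vol. 72, pp. 529–552, 1992.
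3. HETTICH, R., and KORTANEK, K. O., *Semi-Infinite Programming: Theory, Methods, and Applications*, SIAM Review, Vol. 35, pp. 380–429, 1993.
4. JONGEN, H. T., and ZWIER, G., *On the Local Structure of the Feasible Set in Semi-Infinite Optimization*, Parametric Optimization and Approximation, Birkhäuser, Basel, Switzerland, pp. 185–202, 1985.
5. BIERSTONE, E., and MILMAN, P. D., *Semianalytic and Subanalytic Sets*, Publications Mathématiques de l'IHÉS, Vol. 67, pp. 5–42, 1988.
6. SPINGARN, J. E., and ROCKAFELLAR, R. T., *The Generic Nature of Optimality Conditions in Nonlinear Programming*, Mathematics of Operations Research, Vol. 4, pp. 425–430, 1979.
7. BOLTE, J., DANIILIDIS, A., and LEWIS, A. S., *Generic Optimality Conditions for Semialgebraic Convex Programs*, Mathematics of Operations Research, Vol. 36, pp. 55–70, 2011.
8. DRUSVYATSKIY, D., IOFFE, A. D., and LEWIS, A. S., *Generic Minimizing Behavior in Semialgebraic Optimization*, SIAM Journal on Optimization, Vol. 26, pp. 513–534, 2016.
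9. MORSE, A. P., *The Behavior of a Function on Its Critical Set*, Annals of Mathematics, Vol. 40, pp. 62–70, 1939.
10. WILKIE, A. J., *Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function*, Journal of the American Mathematical Society, Vol. 9, pp. 1051–1094, 1996.
11. JONES, G. O., and WILKIE, A. J., *Locally Polynomially Bounded Structures*, Bulletin of the London Mathematical Society, Vol. 40, pp. 239–248, 2008.
12. BARBET, L., DAMBRINE, M., and DANIILIDIS, A., *The Morse–Sard Theorem for Clarke Critical Values*, Advances in Mathematics, Vol. 242, pp. 217–227, 2013.
13. YOMDIN, Y., *On Functions Representable as a Supremum of a Family of Smooth Functions*, SIAM Journal on Mathematical Analysis, Vol. 14, pp. 239–246, 1983.
14. BIERSTONE, E., and MILMAN, P. D., *Resolution of Singularities in Denjoy–Carleman Classes*, Selecta Mathematica, Vol. 10, pp. 1–28, 2004.
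15. HÖRMANDER, L., *The Analysis of Linear Partial Differential Operators I*, Springer, Berlin, Germany, 1983.
16. GUERRA-VÁZQUEZ, F., JONGEN, H. T., and SHIKHMAN, V., *General Semi-Infinite Programming: Symmetric Mangasarian–Fromovitz Constraint Qualification and the Closure of the Feasible Set*, SIAM Journal on Optimization, Vol. 20, pp. 2487–2503, 2010.
17. TRAORÉ, C., *Piecewise Smooth Functions and Conservative Fields: Calculus for Nonsmooth Nonconvex Optimization Beyond Stratification*, Preprint, arXiv:2607.13973, 2026.
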